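# Finite volume partition functions and chiral symmetry breaking in strongly coupled lattice QCD with several staggered flavors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $SU(N)$ lattice gauge theory with the Wilson action and $N_f$ staggered flavors in $d\ge3$ dimensions, along subsequences of growing tori. At every gauge coupling, the partition function for different quark masses of order $1/V$ tends to a positive mixture of Itzykson-Zuber integrals. When $\nu$ Gaussian columns are adjoined to the Dirac matrix, these become the integrals for rectangular matrices. We prove that $U(N_f)\times U(N_f)$ is spontaneously broken to $U(N_f)$ at sufficiently strong coupling if $N>2N_f$, and also for $SU(3)$ with two flavors in four dimensions at $\beta\le1/100$. The mixture reduces to the determinant of Jackson, Şener and Verbaarschot if $N\to\infty$ after $V\to\infty$, with $N_f$ fixed and $\beta=o(N^{3/2})$. At fixed $N$ we obtain this determinant after adding to the Dirac operator a Gaussian matrix of generic, arbitrarily small variance.

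## 1. Introduction

Leutwyler and Smilga [1] argued that a single group integral describes the mass dependence of the QCD partition function when the quark masses are of the order of the inverse volume. Jackson, Şener and Verbaarschot [2] considered this integral for different masses. For topological charge $\nu\ge0$ and scaled masses $z={\rm diag}(z_1,\dots,z_{N_f})$, their formula is
$$
F_\nu(z)\equiv\int_{U(N_f)}du\,(\det u)^\nu e^{{\rm Re\,tr}\,zu}=C\,\frac{\det_{k,l}\big[z_k^{l-1}I_\nu^{(l-1)}(z_k)\big]}{\Delta(z^2)} .\tag{1}
$$
Here $\Delta(z^2)=\prod_{k<l}(z_l^2-z_k^2)$ and $C=2^{N_f(N_f-1)/2}\prod_{k=1}^{N_f}(k-1)!$. They proved it for $\nu=0$, and proofs for all $\nu$ are in [4, 5]. It is the case $s=\mathbf 1$ of the identity [5]
$$
{\cal I}_\nu(z,s)\equiv\int du\,dv\,(\det uv)^\nu e^{{\rm Re\,tr}\,zusv}=C^2\,\frac{\det_{k,l}I_\nu(z_ks_l)}{\Delta(z^2)\Delta(s^2)} .\tag{2}
$$
Up to a constant and the factor $(\det zs)^\nu$, the right side is the Itzykson-Zuber integral for $(N_f+\nu)\times N_f$ matrices [2, 3].

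The use of (1) in a gauge theory rests on three assumptions: the constant mode dominates, chiral symmetry is broken, and the vector subgroup survives. Our aim is to prove these statements in a lattice gauge theory with several flavors.

At strong coupling they are supported by expansions in $1/N$ and $1/d$ [6, 7]. Salmhofer and Seiler [8] proved chiral symmetry breaking for one staggered flavor at infinite coupling, with gauge group $U(N)$, $N\le4$, in $d\ge4$. Taggi [9] proved long range order in $d\ge3$ for the dimer model, which is the case $N=1$. The broken symmetry in these works is abelian. Several flavors have been treated in a four-fermion model without gauge fields [10]. We know of no published proof that a nonabelian chiral symmetry is broken in a lattice gauge theory.

We follow the strategy of [8], which combines an infrared bound [11] with a Schwinger-Dyson equation. However, we do not integrate out the gauge field. Instead we regard each link as an operator on a Grassmann algebra and bound the partition function by the product of the operator norms. This bound holds for any number of flavors and at any coupling.

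The results are stated in section 2, and the operator bound is derived in section 3. Section 4 gives the finite volume partition function. In section 5 we show that the symmetry is broken, and in section 6 we take the limit of many colors.

## 2. The result for $N_f=2$ and for arbitrary $N_f$

Let $d\ge3$, $N\ge2$ and $N_f\ge1$. The lattice is the torus $(\mathbb Z/L\mathbb Z)^d$, where $L\ge4$ is a power of two, and $V=L^d$. We write $E_b$ for the normalized average over $SU(N)$ link variables with weight
$$
\exp\Big(2bN\sum_p{\rm Re\,tr}\,U_p\Big),\qquad b\ge0 .
$$
The usual coupling is $\beta=2N^2b$. The staggered Dirac operator is
$$
D_{x,x+\hat\mu}=\eta_\mu(x)U_{x,\mu}=-(D_{x+\hat\mu,x})^\dagger,\qquad \eta_\mu(x)=(-1)^{x_1+\dots+x_{\mu-1}} .
$$
The boundary conditions are antiperiodic in all directions, and their signs are included in $\eta$. If the even sites are listed first,
$$
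D=\begin{pmatrix}0&W\\-W^\dagger&0\end{pmatrix},
$$
where $W$ is a square matrix of size $n=NV/2$. For $M={\rm diag}(m_f)$ with $m_f\ge0$ we define
$$
Z(M)=E_b\prod_f\det(D+m_f),\qquad p_L(M)=\frac1{NV}\log\frac{Z(M)}{Z(0)} .
$$
The determinants are nonnegative. Also $Z(0)>0$, because $D$ is invertible at $U=\mathbf 1$.

The staggered operator has no index, so we introduce one by hand. Let $Z_{\nu,\tau}(M)$ be the partition function with $W$ replaced by the $n\times(n+\nu)$ matrix $(W+\sqrt\tau\,\Xi,\ \xi)$. The entries of $\Xi$ and $\xi$ are independent centered complex Gaussians of variance $1/n$, and they are averaged over. Thus $Z_{0,0}=Z$.

Consider first $SU(3)$ with two flavors in $d=4$, and let $0\le\beta\le1/100$. We shall show that the unmodified theory has chiral long range order. Along a subsequence of volumes,
$$
\lim_L p_L(m_1,m_2)=\Sigma\,(m_1+m_2)+o(m_1+m_2),\qquad\Sigma>0 .
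$$
For all but countably many $\tau>0$, the ratio $Z_{\nu,\tau}(M)/Z_{0,\tau}(0)$ at fixed $m_fV$ tends to
$$
\Sigma_\tau^{2\nu}\,\frac{2\,[\,y_2I_\nu'(y_2)I_\nu(y_1)-y_1I_\nu'(y_1)I_\nu(y_2)\,]}{y_2^2-y_1^2},\qquad y_f=3m_fV\Sigma_\tau ,
$$
where $\Sigma_\tau\to\Sigma$ as $\tau\to0$. These statements are special cases of the first two theorems.

**Theorem 1.** *Fix $d,N,N_f$ and any $b\ge0$. Every sequence $L\to\infty$ has a subsequence along which the following hold.*

*(a) The functions $p_L$ converge to a function $p$, and there is a $\Sigma\in[0,1]$ with*
$$
p(M)=\Sigma\sum_fm_f+o\Big(\sum_f m_f\Big)\qquad(M\to0).\tag{3}
$$
*If the masses tend to zero with any fixed positive ratios, the condensate $\partial p/\partial m_f$ of each flavor (either one-sided derivative) tends to $\Sigma$.*

*(b) There is a probability measure $P$ on diagonal matrices $s$ with $0\le s_f\le\Sigma$ such that, for all $\nu\ge0$ and all $z_f\ge0$,*
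$$
\lim_L\frac{Z_{\nu,0}(z/NV)}{Z(0)}=\int(\det s)^\nu\,{\cal I}_\nu(z,s)\,dP(s).\tag{4}
$$

*(c) For all but countably many $\tau>0$ there is a $\Sigma_\tau\ge0$ such that, for all $\nu$ and $z$,*
$$
\lim_L\frac{Z_{\nu,\tau}(z/NV)}{Z_{0,\tau}(0)}=\Sigma_\tau^{\nu N_f}F_\nu(\Sigma_\tau z).\tag{5}
$$
*Moreover $\Sigma_\tau\to\Sigma$ as $\tau\to0$.*

Theorem 1 does not assert that $\Sigma>0$. When $\Sigma>0$, part (a) is what we mean by breaking of $U(N_f)\times U(N_f)$ to $U(N_f)$.

Let $r_d$ be the expected number of returns to the origin of simple random walk on $\mathbb Z^d$, and put
$$
\kappa_d=\Big(1-\frac1d\Big)\Big(r_d+\sqrt{r_d(1+r_d)}\Big),\qquad q=\min\Big\{1,\frac{N^2-1}{2NN_f+1}\Big\}.
$$

**Theorem 2.** *Suppose that $\delta\equiv q\,(1-8d^{3/2}b)-\kappa_d>0$. Then every limit in Theorem 1 satisfies*
$$
\Sigma^2\ge\frac1{N_f}\int{\rm tr}\,s^2\,dP\ge\frac{N_f\,\delta}{2dN}>0 .
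$$

The numbers $r_d$ decrease with $d$, and $r_3<0.5164$, $r_4<0.2395$ [18]. Hence $\kappa_3<0.94$, $\kappa_4<0.589$, and $\kappa_d<0.79$ for all $d\ge4$. If $N>2N_f$, then $q=1$, and the theorem applies on an interval of $b$ that depends only on $d$. For $N=3$, $N_f=2$, $d=4$ and $\beta\le1/100$, we have $q=8/13$ and $q(1-64b)>0.593$, so it applies there too.

**Theorem 3.** *Fix $d$ and $N_f$, and let $N\to\infty$ with $b\sqrt N\to0$. For each $N$ take any limit in Theorem 1. Then*
$$
\Sigma\to\Sigma_*\equiv\frac{\sqrt{2d-1}}{2d},
$$
*and $P$ tends to the point mass at $\Sigma_*\mathbf 1$. Consequently (4) tends to $\Sigma_*^{\nu N_f}F_\nu(\Sigma_*z)$.*

## 3. A bound for arbitrary complex mass matrices

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert-Schmidt norms. Grassmann integrals are normalized by $\int e^{\bar\psi A\psi}=\det A$, and $\langle\cdot\rangle$ is the normalized expectation at $M=0$.

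For a complex flavor matrix $a$, let $Q_x(a)=\sum_{f,g,i}\bar\psi^f_{xi}a_{fg}\psi^g_{xi}$. For a field $\mu=(\mu_x)$ of such matrices, let
$$
Z[\mu]=E_b\int\exp\Big(\bar\psi D\psi+\sum_{x\ \rm even}Q_x(\mu_x)+\sum_{x\ \rm odd}Q_x(\mu_x^\dagger)\Big).
$$
Chiral symmetry states that $Z[u\mu v]=Z[\mu]$ for $u,v\in U(N_f)$. For a constant field $\mu=M$ we write $Z(M)$. It is positive and depends only on the singular values of $M$. This extends $p_L$ to all complex $M$.

A *decoration* of a link $\{x,y\}$ does two things. It inserts a factor $c\exp(Q_x(a)+Q_y(a'))$ with $c>0$, and it multiplies both hopping terms of flavor $f$ on that link by a real number $w_f$.

We make the Grassmann algebra of one site into a Hilbert space by taking its monomials $\chi_I$ to be orthonormal. To the decoration we associate the operator
$$
T=c\;e^{Q(a)}\,\Gamma(w)\,\big(e^{Q(a'^\dagger)}\big)^* .\tag{6}
$$
Here $Q$ acts by multiplication, and $\Gamma(w)$ multiplies each generator of flavor $f$ by $w_f$. An undecorated link has $T=\mathbf 1$.

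Taking the adjoint replaces $(a,a')$ by $(a'^\dagger,a^\dagger)$. The antiunitary map that exchanges $\psi$ with $\bar\psi$ and reverses products replaces $(a,a')$ by $(a^\dagger,a'^\dagger)$. Thus $\|T\|$ is unchanged by both substitutions, and it does not depend on which end of the link is called $x$.

**Lemma 1.** *For any field $\mu$ and any decorations of the links,*
$$
|Z[\mu;T]|\le\prod_e\|T_e\|\;\prod_xZ(\mu_x)^{1/V}.\tag{7}
$$

*Proof.* Cut the torus into halves $\Lambda_\pm$ by two opposite hyperplanes that bisect links. Let $\Theta$ be the antilinear map that reverses products, reflects the gauge field, and sends $\psi_x,\bar\psi_x$ to $\bar\psi_{x'},\psi_{x'}$, where $x'$ is the mirror image of $x$. Then $\Theta Q_x(a)=Q_{x'}(a^\dagger)$. Since $x$ and $x'$ have opposite parity, $\Theta$ simply reflects the field $\mu$.

The product of $\eta$ around each plaquette, and along each straight line around the torus, is $-1$. Change the sign of both $\psi_x$ and $\bar\psi_x$ at suitable sites. We can then arrange that $\eta=1$ on the links perpendicular to the planes, except that $\eta=-1$ on those entering $\Lambda_+$. A link parallel to the planes and its mirror image now have opposite $\eta$. Substitution shows that $\Theta$ maps the hopping terms in $\Lambda_+$ to those in $\Lambda_-$.

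By a gauge transformation we set $U=\mathbf 1$ on the cut links. An undecorated cut link with end $x\in\Lambda_+$ contributes
$$
\exp\sum\big(\bar\psi_x\Theta\bar\psi_x+\psi_x\Theta\psi_x\big)=\sum_I\chi_I\,\Theta\chi_I ,
$$
and a decorated one contributes $\sum_{I,J}T_{IJ}\chi_I\Theta\chi_J$. All terms in these sums are even, so their product over the cut links corresponds to the tensor product of the $T_e$.

Since $b\ge0$, expanding the weight of the cut plaquettes gives a uniformly convergent sum $\sum_kf_k\Theta f_k$, where $f_k$ depends on the gauge field in $\Lambda_+$ [12]. The monomial $\prod\bar\psi\psi$ of $\Lambda_+$ is mapped to that of $\Lambda_-$, so the integral of $\Theta F$ is the complex conjugate of that of $F$. Therefore
$$
Z[\mu;T]=\sum_k\sum_{I,J}F^+_{kI}\Big(\bigotimes_{e\ \rm cut}T_e\Big)_{IJ}\overline{F^-_{kJ}} .\tag{8}
$$
Here $F^+_{kI}$ is the integral of $f_k\chi_I$ against the weight in $\Lambda_+$, and $F^-$ is the same integral for the mirror image of the data in $\Lambda_-$. The Schwarz inequality gives
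$$
|Z[\mu;T]|\le\prod_{e\ \rm cut}\|T_e\|\;(Z_+Z_-)^{1/2}.\tag{9}
$$
In $Z_\pm$ the data in $\Lambda_\pm$ are reflected to the other half, and the cut links are undecorated.

We finish with a maximum argument from [11]. Consider the finitely many configurations that can be built from the given site matrices, the given decorations and their mirror images, and undecorated links. Maximize the ratio of the left side of (7) to its right side. Call a link bad if it is decorated or if $\mu$ differs at its ends, and choose a maximizer with the fewest bad links.

Suppose it has a bad link, and cut through that link. By (9), both reflected configurations are maximizers. One of them has fewer bad links, which is a contradiction. So the maximizer has no bad link, and its ratio is 1. ∎

We use three kinds of decoration.

*Adding a mass.* Take $c=w_f=1$ and $a'=0$. Unitary flavor rotations of $\psi$ and $\bar\psi$ diagonalize $a$, so $\|T\|\le e^{N\|a\|_1}$. Assigning one link to each site, we obtain
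$$
|p_L(M)-p_L(M')|\le\|M-M'\|_1 .\tag{10}
$$

*Moving a mass.* Take $c=w_f=1$, with $a=h$ at the even end and $a'=-h^\dagger$ at the odd end. This adds $h$ to $\mu$ at one end and subtracts it at the other. After $h$ is diagonalized, $T$ is a tensor product with $N$ factors for each singular value $t$ of $h$. Each factor is the identity on $\psi$ and $\bar\psi$, and on the span of $1$ and $\bar\psi\psi$ it is
$$
\begin{pmatrix}1&-t\\t&1-t^2\end{pmatrix}.
$$
Its largest singular value $\sigma$ obeys $\sigma-1/\sigma=t^2$, so $\sigma\le e^{t^2/2}$. Hence $\|T\|\le\exp(N\|h\|_2^2/2)$.

A matrix field $\rho$ with zero sum is the divergence of a link field $h$ with $\sum_e\|h_e\|_2^2=(\rho,(-\nabla^2)^{-1}\rho)$. Thus
$$
|Z[\mu+\rho]|\le\exp\Big(\frac N2\big(\rho,(-\nabla^2)^{-1}\rho\big)\Big)\prod_xZ(\mu_x)^{1/V}.\tag{11}
$$

*A rotation.* Let $a=-a'$ have the single nonzero entry $a_{11}=\tan\vartheta$. Take $w_1=1/\cos\vartheta$, all other $w_f=1$, and $c=\cos^N\vartheta$, with $|\vartheta|<\pi/2$. For each color of the first flavor, $T$ is the identity on $\psi$ and $\bar\psi$ and a rotation by $\vartheta$ on the span of $1$ and $\bar\psi\psi$. So $\|T\|=1$.

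## 4. The lattice partition function for different masses

In this section we prove Theorem 1. Define the constant modes
$$
\Phi_{gf}=\frac1n\sum_{x\ {\rm even},\,i}\bar\psi^f_{xi}\psi^g_{xi},\qquad\Phi'_{gf}=\frac1n\sum_{x\ {\rm odd},\,i}\bar\psi^f_{xi}\psi^g_{xi},
$$
and, for arbitrary complex matrices $z$ and $z'$,
$$
G_L(z,z')=\big\langle\exp\tfrac12({\rm tr}\,z\Phi+{\rm tr}\,z'\Phi')\big\rangle .
$$
By (7) and (10), $|G_L|\le\exp\frac12(\|z\|_1+\|z'\|_1)$. We choose a subsequence along which $p_L$ and $G_L$ converge locally uniformly.

### The vacuum energy

The eigenvalues of $-\nabla^2$ are $2(d-c_k)$, where $c_k=\sum_\mu\cos k_\mu$. Since $d\ge3$,
$$
K=\sup_L\frac1V\sum_{k\ne0}\frac1{2(d-c_k)}<\infty .
$$
Let $\alpha\in[0,1]$ with $\alpha V$ an integer. Take $\mu=M$ on a set $\Omega$ of $\alpha V$ sites and $\mu=M'$ elsewhere. With $\rho=(M-M')(\alpha-1_\Omega)$, the field $\mu+\rho$ is constant.

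For a uniformly random $\Omega$ and $k\ne0$, the mean of $|\hat1_\Omega(k)|^2$ is $V^2\alpha(1-\alpha)/(V-1)\le2V\alpha(1-\alpha)$. We apply (11) to a set for which the exponent is at most its mean. This gives
$$
p_L(\alpha M+(1-\alpha)M')\le\alpha p_L(M)+(1-\alpha)p_L(M')+K\alpha(1-\alpha)\|M-M'\|_2^2 .\tag{12}
$$
Hence $p(M)+K\|M\|_2^2$ is convex.

Put $p_1(m)=p(m\mathbf 1)/N_f$, and let $\Sigma$ be its right derivative at zero. Then $0\le\Sigma\le1$, and
$$
p_1(m)\ge\Sigma m-Km^2 .\tag{13}
$$
Convexity and symmetry under permutations of the flavors give $p(M)\ge\Sigma\sum_fm_f-K\|M\|_2^2$.

For the upper bound we use positivity of the determinants, in the spirit of Vafa and Witten [13]. Hölder's inequality gives
$$
p_L(M)\le\frac1{N_f}\sum_fp_L(m_f\mathbf 1).\tag{14}
$$
The two bounds prove (3). As $t\to0$, the convex functions $M\mapsto t^{-1}p(tM)+tK\|M\|_2^2$ converge to a linear function on the positive orthant. Their one-sided derivatives therefore converge in its interior. This proves (a).

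### Dominance of the constant mode

Insert sources $Q_x(j_x/NV)$ with arbitrary bounded complex matrices $j_x$. Let $\bar j$ be the field obtained by averaging $j$ over each sublattice. The normalized partition function with sources $\bar j+t(j-\bar j)$ is a polynomial in the complex variable $t$.

We apply (11), taking $\mu$ from $\bar j$ and $\rho$ from $t(j-\bar j)$. The smallest nonzero eigenvalue of $-\nabla^2$ is of order $L^{-2}$. Together with (10), this bounds the polynomial by $\exp(C_1+C_1|t|^2L^{2-d})$, where $C_1$ does not depend on $L$. It is therefore bounded on the disc $|t|\le L^{d/2-1}$. By Cauchy's estimate, its values at $t=1$ and $t=0$ differ by $O(L^{1-d/2})$. In the limit, only $\bar j$ matters.

Take sources that are constant on each sublattice within each half $\Lambda_\pm$, and differentiate. It follows that, in limiting expectations of polynomials, the averages $\Phi_\pm,\Phi'_\pm$ over the halves may be replaced by $\Phi,\Phi'$.

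Let $\omega$ be the limiting expectation on polynomials in $\Phi$ and $\Phi'$. We identify $\Phi'$ with $\Phi^\dagger$, so that these are polynomials on the space of complex matrices. The factorization (8) gives $\langle F\,\Theta F\rangle\ge0$ for each polynomial $F$ in $\Phi_+$ and $\Phi'_+$. Since $\Theta(\Phi_+)_{gf}=(\Phi'_-)_{fg}$, we obtain $\omega(|F|^2)\ge0$.

The bound on $G_L$ shows that the moments of $\omega$ grow at most exponentially with the degree. A normalized positive functional with this property is integration against a compactly supported probability measure [16]. This makes rigorous the distribution of the chiral order parameter considered in [14].

By chiral symmetry, this measure is the law of $usv$, where $u$ and $v$ are independent Haar matrices and the singular values $s$ have some law $P$.

To bound $s$, use (12) with $M=m\mathbf 1$, $M'=0$ and $\alpha=l/V$, where $l$ is a fixed positive integer. Combining the result with (14) for a single nonzero mass, we find
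$$
\omega\big(e^{y\,{\rm Re}\,\Phi_{11}}\big)\le\exp\big[y\,(p_1(m)/m+Km)\big],\qquad y=lNm .
$$
Let $l\to\infty$ and then $m\to0$. This shows that ${\rm Re}\,\Phi_{11}\le\Sigma$ on the support of $\omega$. By invariance, $\|s\|\le\Sigma$.

### Rectangular Dirac matrices

Each column $\xi$ adds one quark mode per flavor. Integrating out these modes leaves the factor $\prod_f\big(m_f+(\bar\psi^f\xi)(\xi^\dagger\psi^f)\big)$. By Wick's theorem, the average of the product of the bilinears over a set of flavors is the corresponding principal minor of $\Phi$. Each column therefore contributes $\det(M+\Phi)$, and
$$
\frac{Z_{\nu,0}(z/NV)}{Z(0)}=\Big\langle\det\Big(\Phi+\frac z{NV}\Big)^{\nu}e^{\frac12{\rm tr}\,z(\Phi+\Phi')}\Big\rangle .\tag{15}
$$
This is a finite combination of derivatives of $G_L$. It tends to $\omega\big((\det\Phi)^\nu e^{{\rm Re\,tr}\,z\Phi}\big)$, which is (4). This proves (b).

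### Diffusion of the Dirac matrix

The average over $\Xi$ produces the factor $\exp(\tau n\,{\rm tr}\,\Phi\Phi')$. As in chiral random matrix theory [15], the same factor results from adding to $M$ a complex Gaussian matrix with entries of variance $\tau/n$. Hence
$$
Z_{0,\tau}(M)\propto\int d\sigma\,e^{-NV\|\sigma-M\|_2^2/2\tau}\,Z(\sigma).
$$
The generating function of $\Phi$ and $\Phi'$ in this theory is therefore
$$
e^{-{\rm tr}\,zz'/2\tau NV}\;E_\sigma\exp\frac{{\rm tr}\,z\sigma^\dagger+{\rm tr}\,z'\sigma}{2\tau},\tag{16}
$$
where $\sigma$ has density proportional to $\exp NV\big(p_L(\sigma)-\|\sigma\|_2^2/2\tau\big)$. This holds for $z'=z^\dagger$, and then for all $z,z'$ by analyticity.

By Laplace's method, $\sigma$ concentrates on the maxima of $p(\sigma)-\|\sigma\|_2^2/2\tau$. The tails are controlled by (10). If $\sigma_f$ are the singular values of $\sigma$, (14) bounds this function by
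$$
\sum_f\big(p_1(\sigma_f)-\sigma_f^2/2\tau\big),
$$
with equality when the $\sigma_f$ coincide.

The maximum of $p_1(m)-m^2/2\tau$ over $m\ge0$ is convex in $1/\tau$. It is thus differentiable for all but countably many $\tau$, and at such $\tau$ the maximizer $m_\tau$ is unique. So $\sigma^\dagger/\tau$ tends in law to $\Sigma_\tau u$, where $\Sigma_\tau=m_\tau/\tau$ and $u$ is a Haar matrix. Identity (15) also holds in the theory with $\tau>0$, and together with (16) it gives (5).

Finally, $m_\tau\le2\tau$ by (10). As $\tau\to0$, $p_1(\tau y)/\tau\to\Sigma y$ uniformly for $0\le y\le2$. The maximum of $\Sigma y-y^2/2$ is at $y=\Sigma$, so $\Sigma_\tau\to\Sigma$. ∎

## 5. Chiral symmetry breaking at strong coupling

We now prove Theorem 2. Let
$$
g(x-y)=\big\langle(\bar\psi^1_x\psi^1_x)(\bar\psi^1_y\psi^1_y)\big\rangle .
$$
This vanishes when $x$ and $y$ have the same parity. For $x$ even and $y$ odd it equals $\langle\|(W^{-1})_{yx}\|_2^2\rangle$. Lattice symmetries change $\eta$ only by signs at the sites, so $g$ has the same value $g_1$ on all links.

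The determinant of $D$ is homogeneous of degree $NV$ in the hopping amplitudes of the $dV$ links. The two hopping terms of one flavor on one link therefore have total expectation $N/d$.

### The infrared bound

Put a rotation with a small angle $\vartheta_e$ on each link, and let $\rho$ be the divergence of $\vartheta$. By Lemma 1, the partition function divided by $Z(0)$ is at most 1 in modulus. Its expansion is
$$
1+\frac12\sum_{x,y}\rho_x\,g(x-y)\,\rho_y-\frac12\Big(N-\frac Nd\Big)\sum_e\vartheta_e^2+O(\vartheta^3).
$$
The quadratic term cannot be positive. Choosing $\vartheta$ to be the gradient of a real plane wave gives
$$
\hat g(k)\le\frac{N(1-1/d)}{2(d-c_k)},\qquad k\ne0 .\tag{17}
$$
This holds for all $N_f$ and all $b\ge0$. For dimers in $d=3$, the factor $1-1/d=2/3$ was obtained in [9] from a transfer matrix.

Let $\hat\pi=(\pi,\dots,\pi)$. Both $\hat g$ and $c_k$ change sign under $k\to k+\hat\pi$. As in [8, 9], the sum rule $2dg_1=V^{-1}\sum_k2c_k\hat g(k)$ then yields
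$$
2dg_1\le\frac{4d\,\hat g(0)}V+N\Big(1-\frac1d\Big)\frac1V\sum_{k\ne0,\hat\pi}\frac{|c_k|}{d-|c_k|}.
$$
For $d\ge3$, the last average tends to the Brillouin zone average of $(c_k^2+d|c_k|)/(d^2-c_k^2)$. The averages of $c_k^2/(d^2-c_k^2)$ and $d^2/(d^2-c_k^2)$ are $r_d$ and $1+r_d$. By the Schwarz inequality, the limit is at most $r_d+\sqrt{r_d(1+r_d)}$, a constant that also appears in [9].

Next, $2\hat g(0)/N^2V=\langle\Phi_{11}\Phi'_{11}\rangle$, which tends to $N_f^{-2}\int{\rm tr}\,s^2\,dP$. We conclude that
$$
\frac1{N_f^2}\int{\rm tr}\,s^2\,dP\ge\liminf_L\frac{g_1}{N^2}-\frac{\kappa_d}{2dN}.\tag{18}
$$

### The Schwinger-Dyson equation

Fix a link with $x$ even and $y$ odd, and write $W_{xy}=\pm U$. Put
$$
X=W_{xy}(W^{-1})_{yx}=H+iA,
$$
with $H$ and $A$ Hermitian. Then $g_1=\langle\|X\|_2^2\rangle$ and ${\rm Re}\langle{\rm tr}X\rangle=N/2d$.

Let $Y$ be the sum of the $2(d-1)$ plaquette matrices that contain this link, each written with $U$ as its first factor. Put $B=(Y-Y^\dagger)/2i$, so that $\|B\|\le2(d-1)$.

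Let $\lambda_a$ be an orthonormal basis of the traceless Hermitian matrices. Under $U\to e^{i\epsilon\lambda_a}U$, the derivative of $X$ is $i(\lambda_aX-X\lambda_aX)$. The logarithmic derivative of the weight, including $|\det W|^{2N_f}$, is $-2\,{\rm tr}\,\lambda_a(N_fA+bNB)$.

The product of the weight with ${\rm tr}\,\lambda_aX$ is smooth, so its derivative integrates to zero. We sum over $a$, use $\sum_a\lambda_aX\lambda_a={\rm tr}X-X/N$, divide by $i$ and take the real part. With $A_0$ the traceless part of $A$, the result is
$$
\frac{N^2-1}{2d}=\Big\langle{\rm Re}\,({\rm tr}X)^2-\frac1N{\rm Re\,tr}X^2+2N_f\|A_0\|_2^2+2bN\,{\rm tr}\,A_0B\Big\rangle .\tag{19}
$$
Every term is integrable, because $|\det W|^2\|X\|_2^2$ is bounded.

Now ${\rm Re}\,({\rm tr}X)^2\le N\|H\|_2^2$ and ${\rm Re\,tr}X^2=\|H\|_2^2-\|A\|_2^2$. The first three terms in (19) are thus at most
$$
\Big(N-\frac1N\Big)\|H\|_2^2+\Big(2N_f+\frac1N\Big)\|A\|_2^2\le\frac{N^2-1}{Nq}\|X\|_2^2 .
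$$
The expectation of the last term is at most $4(d-1)bN^{3/2}\sqrt{g_1}$. If $g_1\le N/2d$, this is at most $8d^{3/2}b$ times the left side of (19). In either case,
$$
g_1\ge\frac N{2d}\,q\,(1-8d^{3/2}b).
$$
Inserting this in (18) and using $\|s\|\le\Sigma$ proves Theorem 2. ∎

## 6. The limit of many colors

To prove Theorem 3 we need a sharper estimate of $g_1$ and an upper bound on $\Sigma$. Throughout this section $N\to\infty$ and $b\sqrt N\to0$. All terms $o(1)$ are uniform in $L$.

Let $1\le w\le6/5$. Define $D_w$ by multiplying by $w$ the links from $x$ to $x+\hat1$ with $x_1$ even. These $V/2$ links meet each site once. Put $Z^w(m)=E_b\det(D_w+m)^{N_f}$.

**Lemma 2.** *For fixed $m>0$ and $w$, $(NN_fV)^{-1}\log Z^w(m)=\Psi(m,w)+o(1)$, where*
$$
\partial_m\Psi(m,1)\le\Sigma_*,\qquad\Psi(m,w)-\Psi(m,1)\le\frac{\log w}{2d}+(w-1)^2 .\tag{20}
$$

*Proof.* The function $\varphi=(NV)^{-1}\log\det(D_w+m)$ lies between $\log m$ and $\log(m+3d)$. Its squared Lipschitz constant in the Hilbert-Schmidt metric is at most $3/(NVm^2)$.

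By concentration of Haar measure on products of $SU(N)$ [17], $\varphi$ differs from its Haar mean by more than $\epsilon$ with probability at most $2\exp(-C_2\epsilon^2m^2N^2V)$, where $C_2>0$ is an absolute constant. The density of $E_b$ is at most $\exp(2d^2bN^2V)$, and $b\to0$. Hence $(NN_fV)^{-1}\log Z^w(m)$ differs from the Haar mean of $\varphi$ by $o(1)$.

The moments of $iD_w$ are sums over closed walks. By asymptotic freeness [17], the expected normalized trace along a walk tends to zero unless the walk reduces to a point by backtracking. This is uniform in $L$, since up to relabeling there are finitely many words of each length. Therefore the Haar mean tends to
$$
\Psi(m,w)=\tfrac12\int\log(m^2+\lambda^2)\,d\varrho_w(\lambda).
$$
Here $\varrho_w$ is the spectral measure of the $2d$-regular tree with edge weights $w_1=w$ and $w_2=\dots=w_{2d}=1$ at each vertex.

Let $R=\partial_m\Psi>0$ be the diagonal resolvent on this tree. Let $R_j>0$ be the same quantity with edge $j$ at the root deleted. The Schur complement formula gives
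$$
\frac1R=m+\sum_jw_j^2R_j=\frac1{R_j}+w_j^2R_j .
$$
Put $\ell_j=w_j^2R_jR$. Then
$$
w\,\partial_w\Psi=\ell_1,\qquad mR+\sum_j\ell_j=1,\qquad\ell_j(1-\ell_j)=w_j^2R^2 .
$$
For $w=1$ we have $\ell_j\le1/2d$, so $R\le\Sigma_*$.

In general $\ell_2=\dots=\ell_{2d}\le1/5$, and $\ell_1(1-\ell_1)=w^2\ell_2(1-\ell_2)\le0.2304$. Since $\ell_1$ is continuous in $m$ and vanishes as $m\to\infty$, it follows that $\ell_1\le0.36$. The identity
$$
(\ell_1-\ell_2)(1-\ell_1-\ell_2)=(w^2-1)\,\ell_2(1-\ell_2)
$$
now gives $\ell_1-\ell_2\le w-1$. Hence $\ell_1\le1/2d+w-1$, and integration over $w$ gives (20). ∎

### Upper bound on the condensate

By (10) and Lemma 2, for $0<m'<m$,
$$
p_1(m)\le\Psi(m,1)-\Psi(m',1)+m'+o(1)\le\Sigma_*m+m'+o(1).
$$
Use (13), and let $N\to\infty$, then $m'\to0$, then $m\to0$. This gives
$$
\limsup\Sigma\le\Sigma_* .\tag{21}
$$

### The number of quarks on a link

For the link of section 5, expand the exponential of $\bar\psi^f_xW_{xy}\psi^f_y$ in powers $n_f\in\{0,\dots,N\}$. Selecting given powers amounts to inserting an orthogonal projection on a cut link in (8), with $F^+=F^-$. The weights are therefore nonnegative, and the $n_f$ are random variables. Their generating function is
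$$
\Big\langle\prod_f(1+t_f)^{n_f}\Big\rangle=\Big\langle\prod_f\det(1+t_fX)\Big\rangle .\tag{22}
$$
In particular $\langle n_f\rangle=N/2d$.

The quantity $\langle w^{n_1}\rangle Z(0)$ is the partition function with one block of $W$ multiplied by $w$, for the first flavor only and with $W^\dagger$ unchanged. By symmetry we may take this block on one of the links that define $D_w$.

The factorization (8), and hence (9), also holds for this modification, provided that no modified link is cut. The map $\Theta$ sends blocks of $W$ to blocks of $W$. We reflect repeatedly, doubling the modified set until it consists of all $V/2$ such links, and then apply Hölder's inequality. This gives
$$
\langle w^{n_1}\rangle\le\big(Z^w(0)/Z^1(0)\big)^{1/N_fV}.
$$
Now $Z^w(0)\le Z^w(m)$, and $Z^1(0)\ge e^{-NN_fVm}Z^1(m)$ by (10). Lemma 2 and Markov's inequality show that the probability of $n_1\ge N(1/2d+\epsilon)$ is at most
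$$
\exp N\big(-\epsilon\log w+(w-1)^2+m+o(1)\big).
$$
This tends to zero if $w>1$ is close to 1 and $m$ is small enough. Since $n_f/N$ is bounded and has mean $1/2d$, it converges to $1/2d$ in mean square.

By (22), $\langle n_1(n_1-1)\rangle=\langle({\rm tr}X)^2-{\rm tr}X^2\rangle$. If $N_f\ge2$, also $\langle n_1n_2\rangle=\langle({\rm tr}X)^2\rangle$. Thus
$$
\big\langle({\rm tr}X)^2-N_f\,{\rm tr}X^2\big\rangle=N_f\langle n_1(n_1-1)\rangle-(N_f-1)\langle n_1n_2\rangle=N^2\Big(\frac1{4d^2}+o(1)\Big),\tag{23}
$$
where the term with $n_2$ is absent for $N_f=1$.

### Lower bound on the order parameter

In (19) we use $2\|A_0\|_2^2\le\|X\|_2^2-{\rm Re\,tr}X^2$ and then (23). This gives
$$
\frac1{2d}-\frac1{4d^2}-o(1)\le\Big(N_f+\frac1N\Big)\frac{g_1}{N^2}+4(d-1)\,b\sqrt N\,\sqrt{\frac{g_1}{N^2}} .
$$
The left side tends to $\Sigma_*^2$, so $N_fg_1/N^2\ge\Sigma_*^2-o(1)$. By (18),
$$
\frac1{N_f}\int{\rm tr}\,s^2\,dP\ge\Sigma_*^2-o(1).
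$$
On the other hand, every $s_f$ is at most $\Sigma$, and (21) holds. Hence $\Sigma\to\Sigma_*$, and each $s_f$ tends to $\Sigma_*$ in probability. Since ${\cal I}_\nu(z,\Sigma_*\mathbf 1)=F_\nu(\Sigma_*z)$, Theorem 3 follows. ∎

## 7. Conclusions

For staggered quarks in $d\ge3$, the constant mode dominates at every gauge coupling, and the vacuum energy has the flavor symmetric form (3). At strong coupling the condensate is nonzero under the condition of Theorem 2, which includes $SU(3)$ with two staggered flavors in four dimensions.

The authors of [2] observed that their rectangular integral at $s=\mathbf 1$ reproduces the partition function with topological charge $\nu$. Equation (4) gives both features a meaning on the lattice. The matrix $s$ consists of the singular values of the order parameter, and $\nu$ is the excess of columns over rows in the Dirac matrix.

Two questions remain open. We have not shown that $P$ is a single point mass at fixed $N$ and $\tau=0$. That would require a uniqueness theorem for the massless phase. Also, our proof that $\Sigma>0$ is restricted to strong coupling and says nothing about the continuum limit. However, (18) holds at every coupling, so the local inequality $\liminf_L g_1>N\kappa_d/2d$ implies chiral symmetry breaking wherever it can be verified.
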